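# From Relational Pooling to Canonical Labels: Adaptive Weisfeiler–Leman Identifies Every Asymmetric Graph at Subexponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational pooling makes a graph neural network complete by evaluating it on all $n!$ labelings of its input. Its truncation $k,l$-WL needs $k+l=\Omega(n)$ to be complete, even on graphs with no symmetry. We show that this exponential cost can be avoided if the network uses its own colors to decide which tuples to create and which to merge. In this model, known as Deep Weisfeiler Leman, one fixed policy computes a canonical labeling of every asymmetric graph at cost $2^{O(\sqrt n\log^2 n)}$, and every intermediate state is permutation equivariant. The best earlier bound we know of is $2^{O(n)}$. On an arbitrary graph $G$ whose automorphisms are broken by $b$ labels, the cost is $n^{O(b+\sqrt n\log n)}$, and the output is a set of $|\mathrm{Aut}(G)|$ labelings, the fewest possible. The main step is a gluing theorem, which turns local sets of labelings of an asymmetric graph into one global labeling at polynomial cost. It also implies that Choiceless Polynomial Time, which fails to capture polynomial time in general, does capture it on asymmetric graphs with bounded color classes.

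## 1 Introduction

Graph neural networks (GNNs) are designed so that renaming the input nodes only renames the intermediate representations. The usual way to achieve this, message passing, is no stronger than the one-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019). Relational pooling (RP) removes this limit by averaging a model over all labelings of the nodes (Murphy et al., 2019). Zhou, Wang and Zhang (2023) interpolate between the two with $k,l$-WL, which labels $l$ nodes in all possible ways and runs $k$-WL on each labeled graph. Their hierarchy is strict, covers many subgraph GNNs, and colors $n^{k+l}$ tuples.

Part of this cost comes from symmetry. An equivariant network that uses one labeling must also use its images under all automorphisms. On an asymmetric graph, however, a single labeling would be enough, and the standard methods still need exponential resources to find one. There are asymmetric graphs whose nodes are separated by $k$-WL only for $k=\Omega(n)$ (Dawar & Khan, 2019, building on Gurevich & Shelah, 1996). Since $k,l$-WL is bounded by $(k+l)$-WL, labels do not help there. Choosing the labeled nodes adaptively, as in individualization–refinement, also takes exponentially many branches on some asymmetric graphs (Neuen & Schweitzer, 2018).

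This raises a basic question: **can equivariance alone force exponential cost, or must the input have automorphisms?** We prove that it must have many.

| Equivariant method | Worst-case cost on asymmetric graphs |
|---|---|
| Relational pooling | $n!$ |
| $k,l$-WL | $n^{\Omega(n)}$ |
| Individualization–refinement | $2^{\Omega(n)}$ |
| Choiceless canonization (Laubner, 2011) | $2^{O(n)}$ |
| **This paper** | $2^{O(\sqrt n\log^2 n)}$ |

The paper is organized around the following contributions.

1. Section 4 describes the model, in which WL refinement is combined with adaptive lifting and pooling.
2. Section 5.1 gives a complete invariant for all graphs in this model. Its cost is subexponential unless the graph has a very large automorphism group.
3. Section 5.2 states the gluing theorem. It yields polynomial cost for asymmetric graphs with bounded color classes, and quasipolynomial cost for those with bounded eigenvalue multiplicity.
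4. Section 5.3 reduces arbitrary asymmetric graphs to the setting of the gluing theorem.

All proofs are in Appendix A.

## 2 Related Work

**Relational pooling and subgraph GNNs.** Local relational pooling permutes labels inside small subgraphs (Chen et al., 2020). Ordered subgraph networks (Qian et al., 2022) and $k,l$-WL process labeled copies of the whole graph independently. Zhou et al. leave the effect of communication between labeled graphs open. Frame averaging (Puny et al., 2022) replaces all $n!$ labelings by a smaller equivariant set. We compute a smallest such set with equivariant layers, and communication between labeled subgraphs is central to the construction.

**Choiceless computation.** Our model is the Deep Weisfeiler Leman model of Grohe, Schweitzer and Wiebking (2021). At polynomial cost it has the same power as Choiceless Polynomial Time with counting (CPT; Blass et al., 1999). CPT canonizes graphs with bounded color classes if their local automorphism groups are abelian (Abu Zaid et al., 2014), or dihedral or cyclic (Lichter & Schweitzer, 2021). For general graphs, Laubner (2011) obtained cost $2^{O(n)}$ by adapting an algorithm of Corneil and Goldberg (1984). We place no restriction on the local groups and use a hypothesis on the global automorphism group instead.

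OpenAI (2026) recently proved that CPT does not capture polynomial time. That proof uses commutators in a large automorphism group to restrict what a program can construct. Our argument runs in the opposite direction: if a particular program gets stuck, commutators produce an automorphism.

**Graph isomorphism algorithms.** With access to an arbitrary node order, canonical forms can be computed in quasipolynomial time (Babai, 2019). Such algorithms choose generators and coset representatives, so their intermediate states are not equivariant. We borrow three ideas from earlier work. Section 5.3 uses a halving argument in the style of Zemlyachenko et al. (1985), together with Babai's (2016) local certificates. Lemma A.3 is a version of the parity construction of Dawar, Richerby and Rossman (2008), expressed through the decision diagrams of Bryant (1986).

## 3 Preliminary

A graph $G=(V,E,X)$ is finite, simple and undirected, has $n\ge2$ nodes, and carries discrete node features $X$ from an ordered set. Nodes with equal features form a *color class*. Logarithms are to base two.

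A *labeling* is a bijection $f:[n]\to V$, and $G^f$ is the graph on $[n]$ obtained by pulling back edges and features. Thus $G^f=G^{h}$ exactly when $hf^{-1}\in\mathrm{Aut}(G)$. The graph is *asymmetric* if $\mathrm{Aut}(G)$ is trivial. The *fixing number* $b(G)$ is the least number of nodes that must receive unique labels to make $G$ asymmetric. Each label in a smallest such set at least halves the automorphism group, so $2^{b(G)}\le|\mathrm{Aut}(G)|$.

We use the convention of Zhou et al. for $k$-WL. Tuples $\bar u\in V^k$ start with their isomorphism types and are updated by

$$
c^{s+1}(\bar u)=\mathrm{Hash}\Big(c^s(\bar u),\big(\{\!\{c^s(\psi_i(\bar u,x))\mid x\in V\}\!\}\big)_{i\in[k]}\Big),
$$

where $\psi_i$ replaces the $i$-th entry. The folklore test 2-FWL colors pairs and is as strong as 3-WL.

For tuples of equal length at most $k$, write $\bar u\equiv\bar v$ if their stable colors agree after padding by repetition of the last entry. This is equivalence in $k$-variable counting logic (Cai et al., 1992; Grohe, 2021), so it has the following properties.

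- **(W1)** If $\bar u\equiv\bar v$, then $u_i\mapsto v_i$ is an isomorphism of the induced subgraphs, including features.
- **(W2)** Equivalence is preserved by reordering, repeating or omitting the same coordinates on both sides.
- **(W3)** If $\bar u\equiv\bar v$ have length less than $k$, there is a bijection $\beta:V\to V$ with $\bar ux\equiv\bar v\,\beta(x)$ for all $x$.

The classes of $\equiv$ on single nodes are the *cells* of $k$-WL. They are ordered by their colors.

## 4 Adaptive WL: An Equivariant Framework

### 4.1 Lifting and pooling: enhancement by adaptivity

A *state* is a finite set of nodes with discrete features on ordered pairs. Features on the diagonal are node features. The initial state is the input graph.

At each step, 2-FWL is run on the state until it is stable. A *policy* then reads a summary: the list of colors, the features each color carries, and the number of pairs and triangles with given colors. It never sees node names. It either stops or selects some colors and applies one of three operations.

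1. **Mark.** Give the selected pairs a new feature.
2. **Lift.** Add one node for each selected pair, linked by new features to its first and second entries.
3. **Pool.** Add one node for each connected component formed by the selected pairs, linked to its members.

We call this *adaptive WL*. The *cost* of a run is the sum of the number of nodes created, the number of operations, and the running time of the policy. Up to polynomial overhead, this is Deep Weisfeiler Leman, with contraction applied to copies of nodes.

Isomorphic inputs produce the same summaries. Moreover, every isomorphism between inputs extends to each later state. In particular, whatever the model computes is invariant under $\mathrm{Aut}(G)$.

### 4.2 Derived operations

We use three routine consequences of the definition.

**Relations.** Repeated lifting creates a node for each tuple in a product of marked sets. In this way the state can store relations of any arity, as well as labelings. Boolean operations, projections and counts along links can be read from the stable coloring. Hence a fixed first-order query over marked sets of size at most $s$ needs $s^{O(1)}$ new nodes and operations. Color refinement along stored links has polynomial cost, and $k$-WL on the input has cost $n^{O(k)}$. Colors are renamed by integers in lexicographic order after each round.

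**Quotients.** Pooling a stored equivalence relation creates one node for each class.

**Branching.** A procedure can be run once for each node $\omega$ of a marked set, on a separate copy of the data in which $\omega$ is distinguished. The counts that the procedure requests are recorded as features of $\omega$. The policy handles branches with equal records together, and different groups one after another. The total cost is polynomial in the number of branches and the cost of one branch.

### 4.3 Connection with existing hierarchies

In GNN terms, refinement corresponds to the layers of Maron et al. (2019), lifting creates tuple or subgraph nodes, and pooling merges clusters. The policy is a graph-level readout that controls the next layer. The test $k,l$-WL is the policy that branches on all $l$-tuples and runs $k$-WL in each branch. Full RP creates all $n!$ labelings.

## 5 The Expressivity of Adaptive WL

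### 5.1 Relational pooling with the fewest labelings

**Theorem 5.1.** *There is one adaptive WL policy that, on every graph $G$, computes a set $\mathcal F(G)$ of exactly $|\mathrm{Aut}(G)|$ labelings at cost*

$$
n^{O(b(G)+\sqrt n\log n)}.
$$

*All $f\in\mathcal F(G)$ give the same graph $G^f=\mathrm{can}(G)$, and $\mathrm{can}(G)=\mathrm{can}(H)$ if and only if $G\cong H$.*

**Corollary 5.2.** *Adaptive WL computes a canonical labeling of every asymmetric graph at cost $2^{O(\sqrt n\log^2n)}$. It computes a complete invariant at cost $2^{o(n)}$ on every class with $b(G)=o(n/\log n)$.*

Averaging any model over $\mathcal F(G)$ gives an invariant function, and every invariant function arises this way. So RP over $\mathcal F(G)$ is as expressive as RP over all labelings.

The group $\mathrm{Aut}(G)$ acts freely on labelings. Every nonempty equivariant set of labelings therefore has at least $|\mathrm{Aut}(G)|\ge2^{b(G)}$ elements. Thus $\mathcal F(G)$ is as small as possible. For the task of producing such a set, the exponent of the cost is optimal up to a factor $O(\log n)$ on every graph with $b(G)\ge\sqrt n\log n$.

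### 5.2 From local labelings to a global labeling

**Theorem 5.3 (gluing).** *Suppose the state stores an ordered partition $V_1,\dots,V_m$ of $V$ and, for each $i$, a nonempty set $\mathcal L_i$ of at most $w$ labelings of $V_i$. At cost $(nw)^{O(1)}$, adaptive WL either outputs one labeling of $G$ or correctly reports that $G$ has a nontrivial automorphism.*

The policy alternates two steps. First, it passes messages between the labelings of unions of at most eight parts. The labelings that remain indistinguishable define local symmetry groups, which may be arbitrary finite groups. Second, it fixes a labeling of at most four parts and enforces global consistency on the abelianizations of the remaining local groups.

These steps do not enforce global consistency on the groups themselves. We prove a weaker statement that suffices: if any local symmetry survives both steps, then *some* nontrivial global automorphism exists (Proposition A.1).

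To see why, suppose two families of local symmetries are each consistent only up to central elements. A commutator does not change when its arguments are multiplied by central elements. So the local commutators of the two families agree exactly, and together they form an automorphism. The proof extends this observation to all finite groups by induction.

**Corollary 5.4.** *The conclusion of Theorem 5.1 can be reached at cost*

1. *$(n^{b(G)+1}\,c!)^{O(1)}$ if all color classes have at most $c$ nodes;*
2. *$n^{O(b(G)+\mu\log n)}$ if all adjacency eigenvalues have multiplicity at most $\mu$.*

**Corollary 5.5.** *Fix constants $b_0$ and $\alpha$. Consider graphs with $b(G)\le b_0$ whose color classes, given by a total preorder, have size at most $\alpha\log n/\log\log n$. On these graphs, every isomorphism-invariant polynomial-time property is definable in CPT. In particular, CPT captures polynomial time on asymmetric graphs with bounded color classes.*

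### 5.3 Making the cells small

To apply Theorem 5.3 to all graphs, we use labels to shrink the cells of $k$-WL. For a tuple $\bar u$ of length less than $k$, the *$\bar u$-class* of a node $x$ is $\{y\mid\bar uy\equiv\bar ux\}$. We say that $\bar u$ *influences* $x$ if this class contains at most half of the cell of $x$.

**Theorem 5.6.** *Let $t=\max\{9,\lfloor\log n\rfloor+3\}$, let $d\ge t$, and let $k=d+1$. If $G$ is asymmetric and some cell of $k$-WL has at least $4d$ nodes, then some $t$-tuple influences more than $d$ nodes.*

The cell of a node can be halved at most $\log n$ times. Hence $O(n\log^2n/d)$ labels make every cell smaller than $4d$. Taking $d\approx\sqrt n\log n$ balances the cost of these labels against the cost of gluing.

## 6 Conclusions

Equivariance alone does not force exponential cost. With adaptive lifting and pooling, complete expressivity costs a subexponential factor times a term that depends on the true symmetry of the input. For asymmetric graphs with bounded color classes, the cost is polynomial.

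These results concern the expressivity of a discrete policy. We make no claim about learning that policy or about its practical speed. We also prove no superpolynomial lower bound for asymmetric graphs, and we leave open whether quasipolynomial or polynomial cost suffices for all of them.

## A Proof

### A.1 Notations

All groups are finite, and $[a,b]=aba^{-1}b^{-1}$. We use the identities

$$
\begin{aligned}
[ac,b]&=[a,b] &&\text{if $c$ commutes with $b$},\\
[a,bc]&=[a,b] &&\text{if $c$ commutes with $a$},\\
[aa',b]&=a[a',b]a^{-1}[a,b].
\end{aligned}\tag{1}
$$

A *site* is a subset of $[m]$ with one or two elements. A *system* $\mathcal H$ consists of a group $H_J$ for each site $J$ and a **surjective** homomorphism $H_J\to H_{J'}$, called restriction, for each pair of sites $J'\subsetneq J$. It is nontrivial if some $H_J$ is nontrivial.

A *normal subsystem* $N$ consists of normal subgroups $N_J\trianglelefteq H_J$ such that each restriction maps $N_J$ **onto** $N_{J'}$. Products and commutators of normal subsystems, formed site by site, are normal subsystems. If $N\le N'$ are normal subsystems, then $N'/N$ is a system. Images of normal subsystems in a quotient system are normal subsystems. Centralizing is also understood site by site.

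A *section* is a family $s=(s_J)$ with $s_J\in H_J$ that is compatible with all restrictions. Its *support* is the set of sites where $s_J\ne1$. A system is *spanned* if every element of every $H_J$ occurs in a section. A quotient of a spanned system is spanned.

### A.2 Existence of a global section

**Proposition A.1.** *Let $\mathcal H$ be a nontrivial system. Suppose it has normal subsystems $C^I$, for $I\subseteq[m]$ with $|I|\le6$, such that:*

- *(a) $C^\emptyset=\mathcal H$, $C^{I'}\le C^I$ whenever $I\subseteq I'$, and $C^J_J=1$ for every site $J$;*
- *(b) $C^I/C^{I'}$ is spanned whenever $I\subseteq I'$;*
- *(c) $C^I/[C^I,C^I]$ is spanned whenever $1\le|I|\le4$.*

*Then $\mathcal H$ has a nontrivial section that is centralized by $C^Q$ for some site $Q$.*

*Proof.* We use induction on $\prod_J|H_J|$. The hypotheses pass to every quotient $\mathcal H/M$, with each $C^I$ replaced by its image. Call a section *good* if it is nontrivial and is centralized by some $C^I$ with $|I|\le4$.

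**Step 1: a good section suffices.** Suppose that $C^I$, with $|I|\le4$, centralizes some nontrivial section. Choose such a section $s$ with minimal support, and let $Q$ be a site in that support. We claim that $C^Q$ centralizes $s$.

Otherwise $[c,s_J]\ne1$ for some site $J$ and some $c\in C^Q_J$. By (b), the coset of $c$ occurs in a section of $C^Q/C^{I\cup Q}$. Choose representatives $\gamma_K\in C^Q_K$ of this section. Since $C^{I\cup Q}\le C^I$ centralizes $s$, the commutators $s'_K=[\gamma_K,s_K]$ do not depend on the representatives, by (1). Hence $s'$ is a section of $\mathcal H$.

The centralizer of $C^I_K$ is normal in $H_K$ and contains $s_K$, so it contains $s'_K$. Also $s'_J\ne1$, and $s'$ is trivial wherever $s$ is. Finally $s'_Q=1$, because $C^Q_Q=1$. This contradicts the choice of $s$.

From now on, suppose that no good section exists.

**Step 2: a nontrivial centralized subsystem.** Let $N$ be a minimal nontrivial normal subsystem, and let $P$ be a site with $N_P\ne1$. The normal subsystem $[N,C^P]$ lies in $N$ and is trivial at $P$. By minimality it is trivial.

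Let $M$ be the product of all normal subsystems centralized by $C^P$. It is the largest such subsystem, and it is nontrivial because it contains $N$. A nontrivial section of $M$ would be good, so $M$ has none.

Suppose $M=\mathcal H$. Then $C^P$ is central, hence abelian, hence spanned by (c). It has no nontrivial section, so $C^P=1$. Now (b) shows that $\mathcal H=C^\emptyset/C^P$ is spanned. This is impossible, since $\mathcal H=M$ is nontrivial and has no nontrivial section. Therefore $M\ne\mathcal H$.

**Step 3: commutators with a section of the quotient.** By induction, $\mathcal H/M$ has a nontrivial section centralized by the image of $C^Q$ for some site $Q$. Choose representatives $z_J\in H_J$ and define

$$
\theta_J:C^P_J\to H_J,\qquad \theta_J(c)=[c,z_J].
$$

Since $C^P$ centralizes $M$, these maps do not depend on the representatives. They therefore commute with restrictions.

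Put $C=C^{P\cup Q}$. For $c\in C_J$, the element $\theta_J(c)$ lies in $M_J$ because $C\le C^Q$, and it lies in $C_J$ by normality. The subgroup $M_J\cap C_J$ is central in $C_J$, because $C\le C^P$. By the last identity of (1), $\theta_J$ is thus a homomorphism from $C_J$ to the abelian group $M_J\cap C_J$.

Consequently $\theta$ maps sections of $C/[C,C]$ to sections of $M$. The first system is spanned by (c), and the second has only the trivial section. So $\theta_J(C_J)=1$. In other words, $C_J$ centralizes $z_J$ for every $J$.

By (1), $\theta_J(c)$ now depends only on the coset $cC_J$. So $\theta$ maps sections of $C^P/C$ to sections of $\mathcal H$. These sections are centralized by $C$, since the centralizer of $C_J$ is a normal subgroup containing $z_J$. None of them is good, so they are all trivial. As $C^P/C$ is spanned by (b), we conclude that $C^P_J$ centralizes $z_J$ for every $J$.

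**Step 4: contradiction.** Let $M'_J$ be the normal closure of $M_J\cup\{z_J\}$ in $H_J$. Restrictions are surjective and the $z_J$ are compatible modulo $M$, so $M'$ is a normal subsystem. It is centralized by $C^P$ and strictly contains $M$. This contradicts the definition of $M$. ∎

### A.3 Message passing between local labelings

We now work in the setting of Theorem 5.3. For $I\subseteq[m]$ with $1\le|I|\le8$, put

$$
V_I=\bigcup_{i\in I}V_i,\qquad P_I=\bigcup_{i\in I}\{i\}\times[|V_i|],\qquad \mathcal L_I=\prod_{i\in I}\mathcal L_i.
$$

We regard $f\in\mathcal L_I$ as a bijection from the *positions* $P_I$ to $V_I$ and call it a *local labeling*. There are $(nw)^{O(1)}$ local labelings, and we create a node for each. For $f,h\in\mathcal L_I$, the permutation $f^{-1}h$ of positions mentions no node names. It is computed by comparing entries and stored as a feature of the pair $(f,h)$.

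The initial color of $f\in\mathcal L_I$ consists of $I$ and the pullback of $G[V_I]$ along $f$. One round of refinement appends three items to the color $c(f)$:

1. the set of pairs $(f^{-1}h,\,c(h))$ with $h\in\mathcal L_I$;
2. the colors of all restrictions of $f$;
3. the multiset of colors of all local labelings that extend $f$.

Consider any refinement of the initial coloring that is stable under this rule. Write $f\sim h$ for equality of colors. Let $\Gamma_I$ be the group of permutations $\sigma$ of $V_I$ such that $\sigma f\in\mathcal L_I$ and $\sigma f\sim f$ for all $f\in\mathcal L_I$. For a site $J$ and $|I|\le6$, define

$$
C^I_J=\{\sigma|_{V_J}\mid \sigma\in\Gamma_{I\cup J},\ \sigma\text{ fixes }V_I\text{ pointwise}\},
$$

where $V_\emptyset=\emptyset$.

**Lemma A.2.** *The group $\Gamma_I$ consists of automorphisms of $G[V_I]$ that preserve each part, and it acts regularly on each color class of $\mathcal L_I$. For $\emptyset\ne J\subseteq I$, restriction maps $\Gamma_I$ onto $\Gamma_J$. The groups at the sites form a system $\Gamma$, and the $C^I$ are normal subsystems satisfying (a) and (b).*

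*Proof.* Let $f\sim f'$ and $\sigma=f'f^{-1}$. Write any $h\in\mathcal L_I$ as $f\pi$. By item 1, $\sigma h=f'\pi$ lies in $\mathcal L_I$ and has the color of $h$. So $\sigma\in\Gamma_I$, and the action is transitive on each color class. It is free because labelings are bijections. Elements of $\Gamma_I$ preserve the parts since they preserve $\mathcal L_I$, and they preserve $G[V_I]$ because of the initial colors.

By item 2, restriction maps $\Gamma_I$ into $\Gamma_J$. Let $\tau\in\Gamma_J$ and $f\in\mathcal L_I$. By item 3, the labeling $\tau(f|_J)\sim f|_J$ has an extension $f'\sim f$. Then $f'f^{-1}$ restricts to $\tau$. This proves surjectivity.

The group $C^I_J$ is the image of a normal subgroup under a surjection, so it is normal in $\Gamma_J$. For $J'\subset J$, surjectivity of $\Gamma_{I\cup J}\to\Gamma_{I\cup J'}$ shows that $C^I_J$ maps onto $C^I_{J'}$. Property (a) follows from the definition.

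For (b), we may assume $I\subsetneq I'$. Let $\sigma\in\Gamma_{I'}$ fix $V_I$ pointwise. At each site $J$, extend $\sigma$ to $\Gamma_{I'\cup J}$ and restrict the extension to $V_J$. The result lies in $C^I_J$ and is unique modulo $C^{I'}_J$. By this uniqueness, the cosets form a section of $C^I/C^{I'}$. Every element of $C^I_J$ arises in this way: extend its witness in $\Gamma_{I\cup J}$ to $\Gamma_{I'\cup J}$, and let $\sigma$ be the restriction to $V_{I'}$. ∎

### A.4 Enforcing consistency of the abelianizations

**Lemma A.3.** *Let $T_1,\dots,T_N$ be nonempty marked sets, listed in an order known to the policy. Let $F=F_1+\dots+F_r$ be a function $\prod_aT_a\to\mathbb Z_e$, where each $F_j$ depends on two coordinates and is stored as pair features. Assume that:*

- *for all $a$ and $j$, fixing the first $a$ arguments of $F_1+\dots+F_j$ yields at most $e$ distinct functions of the other arguments;*
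- *$F$ depends only on its first argument.*

*Then the values of $F$ can be attached to the nodes of $T_1$ at cost polynomial in $N$, $r$, $e$ and $\max_a|T_a|$.*

*Proof.* A *diagram* has layers $D_0,\dots,D_N$, where $D_0$ is a single root, together with transition maps $D_{a-1}\times T_a\to D_a$ and values in $\mathbb Z_e$ on $D_N$. It represents the function obtained by following the transitions from the root. We store layers as marked sets and transitions as ternary relations. No order inside $T_a$ or $D_a$ is needed.

A term depending on coordinates $a<a'$ has a diagram that remembers argument $a$ until it reads argument $a'$, and then remembers the value. Its layers are single nodes, copies of $T_a$, and copies of $\mathbb Z_e$.

To add two diagrams, lift the products of corresponding layers, use coordinatewise transitions, and add the terminal values.

To reduce a diagram, first remove from its layers the nodes that cannot be reached from the root. Next pool the terminal nodes with equal values. Then, for $a=N,\dots,1$, pool the nodes of $D_{a-1}$ that have the same pooled successor for every element of $T_a$. Each of these equivalences is a first-order query. After reduction, the nodes of $D_a$ correspond bijectively to the functions obtained by fixing the first $a$ arguments.

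Add the terms one at a time and reduce after each addition. Every reduced layer has at most $e$ nodes, so the total cost is polynomial. In the final diagram, all paths that begin with a given $h\in T_1$ end in the same value. Propagate this value backward to $h$. ∎

**Lemma A.4.** *Let $1\le|I|\le4$. At cost $(nw)^{O(1)}$, the policy can test whether $C^I/[C^I,C^I]$ is spanned and, if it is not, split a color class of local labelings.*

*Proof.* **An explicit copy of the system.** Let $\Omega$ be the first color class of $\mathcal L_I$. For each site $J$, let $\kappa_J$ be the first color of $\mathcal L_{I\cup J}$ whose members restrict into $\Omega$. For $f\in\Omega$, let $T_J(f)$ be the set of extensions of $f$ with color $\kappa_J$. It is nonempty by stability.

Identify $C^I_J$ with the kernel of $\Gamma_{I\cup J}\to\Gamma_I$. By Lemma A.2, it acts regularly on $T_J(f)$. For $h\in T_J(f)$, put

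$$
R_J=h^{-1}C^I_Jh=\{\pi\mid \pi\text{ fixes }P_I\text{ pointwise},\ h\pi\in\mathcal L_{I\cup J},\ h\pi\sim h\}.
$$

By stability, this group of position permutations depends only on $\kappa_J$. The policy can read it from the pair features. It has order at most $w^2$ and acts regularly on $T_J(f)$ from the right. Let $B_J$ be its abelianization, written additively, and let $\langle\pi\rangle$ denote the class of $\pi$ in $B_J$.

For sites $J'\subsetneq J$, choose the lexicographically first position permutation $\rho=\rho_{JJ'}$ that fixes $P_I$ pointwise and for which

$$
r_{JJ'}(h)=(h|_{I\cup J'})\,\rho
$$

has color $\kappa_{J'}$ when $h$ has color $\kappa_J$. Such a $\rho$ exists for one $h$, and by stability it then works for all $h$. So $r_{JJ'}$ maps $T_J(f)$ to $T_{J'}(f)$, and for $\pi\in R_J$ we have

$$
r_{JJ'}(h\pi)=r_{JJ'}(h)\,\rho^{-1}(\pi|_{I\cup J'})\rho. \tag{2}
$$

Define $\phi_{JJ'}:B_J\to B_{J'}$ by $\langle\pi\rangle\mapsto\langle\rho^{-1}(\pi|_{I\cup J'})\rho\rangle$.

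Fix $f$. The map $\sigma\mapsto\langle h^{-1}\sigma h\rangle$ on $C^I_J$ does not depend on $h\in T_J(f)$, since changing $h$ only conjugates $\sigma$ inside $C^I_J$. These maps carry restriction to $\phi_{JJ'}$. Thus $C^I/[C^I,C^I]$ is isomorphic to the system $B=(B_J,\phi_{JJ'})$, which the policy knows explicitly.

**A linear certificate.** The sections of $B$ form the kernel of

$$
\partial:\prod_JB_J\to\prod_{J'\subsetneq J}B_{J'},\qquad(\partial x)_{JJ'}=\phi_{JJ'}(x_J)-x_{J'}.
$$

Linear algebra over finite abelian groups decides in polynomial time whether $B$ is spanned.

Suppose it is not. Then there are a site $J_0$, a prime $p$ and a nonzero homomorphism $\lambda:B_{J_0}\to\mathbb Z_p$ that vanishes on the $J_0$-components of all sections. Let $e\le w^2$ be the largest power of $p$ that divides some $|B_J|$, and embed $\mathbb Z_p$ in $\mathbb Z_e$.

The map $x\mapsto\lambda(x_{J_0})$ factors through the image of $\partial$. The resulting homomorphism to $\mathbb Z_e$ extends to the codomain of $\partial$, because the $p$-part of that codomain has exponent dividing $e$. By solving a linear system, the policy therefore finds homomorphisms $\mu_{JJ'}:B_{J'}\to\mathbb Z_e$ with

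$$
\sum_{J'\subsetneq J}\mu_{JJ'}\big((\partial x)_{JJ'}\big)=\lambda(x_{J_0})\qquad\text{for all }x. \tag{3}
$$

**Evaluating the certificate.** Branch on $f\in\Omega$. For $\mathbf h=(h_J)\in\prod_JT_J(f)$, define

$$
F(\mathbf h)=\sum_{J'\subsetneq J}\mu_{JJ'}\big(\langle h_{J'}^{-1}\,r_{JJ'}(h_J)\rangle\big).
$$

Each term depends on two coordinates and can be stored as a pair feature. Replace every $h_J$ by $h_J\pi_J$ with $\pi_J\in R_J$, and put $x_J=\langle\pi_J\rangle$. By (2), the term indexed by $J'\subsetneq J$ increases by $\mu_{JJ'}((\partial x)_{JJ'})$.

It follows that, relative to any base point, each partial sum of $F$ is a constant plus a sum of homomorphisms in the separate variables $\pi_J$. Fixing an initial segment of its arguments therefore gives functions that differ only by constants. There are at most $e$ of these.

By (3), the whole sum increases by $\lambda(\langle\pi_{J_0}\rangle)$. So $F$ depends only on $h_{J_0}$, and it is not constant.

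Order the sites with $J_0$ first and apply Lemma A.3. Every labeling of color $\kappa_{J_0}$ belongs to exactly one branch and receives one value. These values split the color class. ∎

### A.5 Proof of Theorem 5.3

Refine the coloring of local labelings until it is stable. If some $C^I/[C^I,C^I]$ with $1\le|I|\le4$ is not spanned, take the first such $I$, split a class by Lemma A.4, and refine again. Each repetition increases the number of colors. The process therefore stops after $(nw)^{O(1)}$ repetitions, and its total cost is $(nw)^{O(1)}$.

If every $\Gamma_{\{i\}}$ is now trivial, then each color class of each $\mathcal L_i$ is a singleton. Take the labeling of least color in each $\mathcal L_i$ and concatenate these labelings in the order of the parts.

Otherwise $\Gamma$ is a nontrivial system. It satisfies (a) and (b) by Lemma A.2, and it satisfies (c) because the process has stopped. Proposition A.1 gives a nontrivial section $(\sigma_J)$. Let $\sigma$ be the permutation of $V$ that acts as $\sigma_{\{i\}}$ on each $V_i$. Compatibility gives $\sigma|_{V_J}=\sigma_J$ for every site $J$, so $\sigma\ne1$. Any two nodes lie in a common $V_J$, and $\sigma_J$ is an automorphism of $G[V_J]$. Hence $\sigma\in\mathrm{Aut}(G)$, and the policy is correct in reporting a nontrivial automorphism. ∎

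### A.6 Proof of Theorem 5.6

We use the following published result. Its proof is the only place where our argument depends on the classification of finite simple groups.

**Unaffected Stabilizers Lemma** (Babai, 2016). *Let $L$ be a permutation group on at most $n$ points. Let $\varphi:L\to S_t$ be a homomorphism whose image contains $A_t$, where $t>\max\{8,2+\log n\}$. Call a point $x$ unaffected if $\varphi(L_x)\supseteq A_t$. Then the image under $\varphi$ of the pointwise stabilizer of all unaffected points contains $A_t$.*

Write $\mathrm{Inf}(\bar u)$ for the set of nodes influenced by $\bar u$. By (W2), it depends only on the set of entries of $\bar u$. Suppose that a cell $Y$ has at least $4d$ nodes and that $|\mathrm{Inf}(\bar u)|\le d$ for every $t$-tuple. By repeating entries, the same bound holds for shorter tuples. We construct a nontrivial automorphism.

Let $\bar u\equiv\bar v$ have length at most $t$. The bijection in (W3) preserves cells and maps $\bar u$-classes onto the corresponding $\bar v$-classes. Moreover, a cell contains at most one $\bar v$-class of more than half its size. This gives two facts.

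- **(I1)** If $\bar ux\equiv\bar vy$, then $x\in\mathrm{Inf}(\bar u)$ exactly when $y\in\mathrm{Inf}(\bar v)$.
- **(I2)** If $x\notin\mathrm{Inf}(\bar u)$ and $y\notin\mathrm{Inf}(\bar v)$ lie in the same cell, then $\bar ux\equiv\bar vy$.

**Step 1: a tuple equivalent to all its reorderings.** For $j\le t$, call $(x_1,\dots,x_j)\in Y^j$ *generic* if $x_i\notin\mathrm{Inf}(x_1,\dots,x_{i-1})$ for all $i$. Each entry can be chosen in at least $3|Y|/4$ ways. The entries are distinct, since a tuple influences each of its own entries in $Y$. By (I1), (I2) and induction, the generic tuples of length $j$ form exactly one class of $\equiv$.

Fix a generic $\bar u$ of length at most $t-2$. The pairs $(x,y)$ for which $\bar uxy$ is generic make up at least $9/16$ of $Y^2$. So there is a pair $(x_0,y_0)$ for which both $\bar ux_0y_0$ and $\bar uy_0x_0$ are generic. For any generic $\bar uxy$, property (W2) then gives $\bar uyx\equiv\bar uy_0x_0$, so $\bar uyx$ is generic too.

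Swapping $x$ and $y$ does not change the influence of longer prefixes. Hence adjacent transpositions preserve generic tuples. Choose a generic $t$-tuple $\bar x$, with set of entries $T$. We obtain

$$
\tau\bar x\equiv\bar x\qquad\text{for every }\tau\in\mathrm{Sym}(T).
$$

**Step 2: a local group.** Let $W=\mathrm{Inf}(\bar x)$, so that $T\subseteq W$ and $|W|\le d$. Let $\bar w$ list $W$, beginning with $\bar x$. By (W2),

$$
L=\{\sigma\in\mathrm{Sym}(W)\mid\sigma(T)=T,\ \sigma\bar w\equiv\bar w\}
$$

is a group. Let $\varphi:L\to\mathrm{Sym}(T)$ be restriction.

Take any $\tau\in\mathrm{Sym}(T)$ and any $y\notin W$. Such a $y$ exists because $n\ge4d$. Since $\mathrm{Inf}(\tau\bar x)=W$, fact (I2) gives $\bar xy\equiv(\tau\bar x)y$. As $|W|+1\le k$, repeated use of (W3) and (W2) extends this to $\bar wy\equiv\bar w'y$, where $\bar w'$ begins with $\tau\bar x$. The entries of $\bar w'$ are distinct by (W1), and they lie in $W$ by (I1). So there is a $\sigma\in L$ with

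$$
\varphi(\sigma)=\tau\qquad\text{and}\qquad\bar wy\equiv(\sigma\bar w)y. \tag{4}
$$

**Step 3: extension by the identity.** For $y\notin W$, call the set of its neighbors in $W$ the *trace* of $y$. Let $\mathcal T$ be the set of traces.

Given $\sigma\in L$ and $y\notin W$, property (W3) yields a node $y'$ with $\bar wy\equiv(\sigma\bar w)y'$. By (W1), $y'$ lies outside $W$, and its trace is the image under $\sigma$ of the trace of $y$. Thus $L$ acts faithfully on the disjoint union of $W$ and $\mathcal T$, which has at most $n$ points.

By (4), the stabilizer of each trace maps onto $\mathrm{Sym}(T)$. So $\varphi$ is surjective and every trace is unaffected. The Unaffected Stabilizers Lemma gives an element $\sigma\ne1$ of $L$ that fixes every trace.

Extend $\sigma$ by the identity outside $W$. It preserves features and edges inside $W$ by (W1). It preserves edges between $W$ and its complement because it fixes all traces. So it is a nontrivial automorphism of $G$, contrary to asymmetry. ∎

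### A.7 Proof of Theorem 5.1 and the corollaries

*Proof of Theorem 5.1.* Let $t$ be as in Theorem 5.6, and put

$$
d=\max\{t,\lceil\sqrt n\log n\rceil\},\qquad k=d+1,\qquad R=\lceil\sqrt n\rceil.
$$

For $j=0,1,2,\dots$, branch on a $j$-tuple $\bar a$ of nodes and on $R$ further tuples $\bar u_1,\dots,\bar u_R\in V^t$. Each branch does the following.

1. Add the labels $1,\dots,j$ to the features of the entries of $\bar a$.
2. For $i=1,\dots,R$, run $k$-WL with the current features, and append the stable color of $\bar u_ix$ to the feature of each node $x$.
3. Run $k$-WL once more. If every cell has fewer than $4d$ nodes, create all labelings of each cell and apply Theorem 5.3 to the graph with its current features.

Stop at the first $j$ for which some branch outputs a labeling.

We show that this happens for some $j\le b(G)$. Take $j=b(G)$ and choose $\bar a$ so that the labeled graph is asymmetric. It stays asymmetric as features are appended. The potential

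$$
\Phi=\sum_{x\in V}\log|\text{cell of }x|
$$

lies between $0$ and $n\log n$ and never increases. While some cell has at least $4d$ nodes, Theorem 5.6 supplies a tuple $\bar u_i$ that lowers $\Phi$ by more than $d$. Since $Rd\ge n\log n$, this cannot happen $R$ times. So some branch reaches step 3 with all cells smaller than $4d$. Its graph is asymmetric, and Theorem 5.3 outputs a labeling.

There are $n^{O(b(G)+tR)}$ branches in total. Each costs $n^{O(k)}+(n\,(4d)!)^{O(1)}=n^{O(\sqrt n\log n)}$. This gives the stated bound.

Among the output labelings $f$, keep those for which $G^f$, with the original features, is lexicographically least. Pool duplicates and call the resulting set $\mathcal F(G)$. It is nonempty, and by equivariance it is invariant under $\mathrm{Aut}(G)$. Any two of its members differ by an automorphism, since they give the same graph. So it is one orbit of a free action and has $|\mathrm{Aut}(G)|$ elements. The common graph $\mathrm{can}(G)$ is isomorphic to $G$ and, by equivariance, depends only on the isomorphism type of $G$. ∎

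Corollary 5.2 is immediate.

*Proof of Corollary 5.4.* Use the same search over $j$ and $\bar a$, and the same final selection. It remains to supply the partition and local labelings for Theorem 5.3 in each branch.

For part 1, use the color classes and all their labelings. Then $w\le c!$, and the labelings can be created at cost $(n\,c!)^{O(1)}$.

For part 2, let $\chi$ be the stable 2-FWL coloring, and use its cells. Say that a tuple $\bar u\in V^s$ *orders* a cell $Y$ if the map $x\mapsto(\chi(u_i,x))_{i\le s}$ is injective on $Y$. Sorting by these values then gives a labeling of $Y$. Increase $s$ until every cell is ordered by some tuple, and use all labelings obtained in this way. Then $w\le n^s$, so it suffices to show that $s\le\mu\lfloor\log n\rfloor$.

Let $E_\nu$ be the orthogonal projection onto the eigenspace of an adjacency eigenvalue $\nu$. It is a polynomial in the adjacency matrix, so $\chi(x,y)$ determines its entries at $(x,x)$, $(x,y)$ and $(y,y)$. Hence the equivalence relation $E_\nu\mathbf e_x=E_\nu\mathbf e_y$ is a union of pair colors. By stability, any intersection of such relations divides $Y$ into classes of equal size. The intersection over all $\nu$ is equality. Adding these relations one at a time, each proper refinement at least halves the classes. So at most $\lfloor\log n\rfloor$ eigenvalues separate the nodes of $Y$.

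For each of these eigenvalues, choose at most $\mu$ nodes $u$ whose projections span the eigenspace. The colors $\chi(u,x)$ determine the inner products of $E_\nu\mathbf e_x$ with these projections, and hence determine $E_\nu\mathbf e_x$. The chosen nodes therefore order $Y$. ∎

*Proof of Corollary 5.5.* On these graphs, part 1 of Corollary 5.4 has polynomial cost. The policy can read $\mathrm{can}(G)$ and run any polynomial-time algorithm on it. A polynomial clock stops the policy on all other inputs. A property is decidable by a polynomial-time Deep Weisfeiler Leman algorithm if and only if it is definable in CPT (Grohe et al., 2021, Theorem 21 of the arXiv version), and the claim follows. ∎
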